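# The Information Cost of Frequency Tuning in Intensity-Driven Signal Transduction Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear noise approximation, a fully observed Markov receptor has the same signal-to-noise ratio (SNR) at every frequency, so any frequency preference is created by hiding states. We determine how much information a sharp preference costs. Consider finite-state receptors whose cycles have at most $\ell$ states and affinity at most $F$, and put $\cot\gamma=\tanh(F/2\ell)\cot(\pi/\ell)$. Suppose the output SNR is at most $1/\rho$ of its peak outside a band of logarithmic width $1/Q$. We prove that the peak, as a fraction of the fully observed SNR, is at most $(\sqrt\rho+\sqrt{\rho-1})^{-8\gamma Q}$ times a constant depending only on $\rho$. If the number of states is unrestricted, the bound is attained up to a factor independent of $Q$, by receptors whose sensitive transitions are all hidden. In particular, detailed balance permits arbitrarily sharp tuning, even with a single sensitive transition. At half power, its asymptotic price is about 48 dB per unit of $Q$.

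## I. Introduction

A receptor protein responds to a ligand, to light, or to voltage by changing the rates at which it moves among its conformations. The cell usually learns only part of the resulting state, for example whether an ion channel is open. Such receptors are modelled as input-modulated Markov chains with hidden states [1], [2].

Hessler, Eckford and Thomas [1] derived a Gaussian approximation for a large population of these receptors. They found that the spectral efficiency (SE) of the fully observed channel is flat in frequency, while that of the partially observed channel is not. For a three-state chain they compared the low- and high-frequency limits of the latter.

We ask what can happen between those limits. Can a receptor, by hiding states, concentrate its information in a narrow band? If so, how much of the fully observed information survives inside the band?

Frequency-dependent gain-to-noise ratios have been computed for specific biochemical motifs [3]. For general Markov dynamics, Dechant [4] bounded the SNR by a frequency-independent constant, and exact identities and dissipation bounds followed [5], [6]. These results limit the height of the SNR curve. A second line of work bounds the sharpness and number of oscillatory eigenmodes [7]–[9], and the height of peaks in the spontaneous noise spectrum [10]. Such oscillations disappear under detailed balance. On the other hand, it is classical that resistor–capacitor networks can imitate selective filters if a large flat loss is accepted [11]. To our knowledge, the optimal trade-off between selectivity and SNR has not been determined, in or out of equilibrium.

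Our main contribution is to find this trade-off up to a constant factor, for the linear channel of [1]. Let $\eta(\omega)$ be the ratio of partially to fully observed SNR. Among receptors with any number of states, subject to the cycle and tuning constraints in the abstract, we show that
$$
\sup_{\text{receptors}}\ \max_\omega\eta(\omega)\ \asymp\ \big(\sqrt\rho+\sqrt{\rho-1}\big)^{-8\gamma Q},
$$
with constants depending only on $F,\ell,\rho$. We also bound the slope of $\eta$, with the best possible leading coefficient. The angle $\gamma$ comes from an inequality of Ohga, Ito and Kolchinsky [8]. The tuning curve that attains the bound is borrowed from Dolph–Chebyshev antenna design [12], [13].

## II. System Model

### A. Physical model

A *receptor* consists of:

- a finite irreducible Markov chain, with rates $\alpha_{ij}$ at the mean input and stationary distribution $\overline Y$;
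- real sensitivities $\beta_{ij}$ on its transitions, so that an input fluctuation $X$ changes the rates to $\alpha_{ij}+\beta_{ij}X$;
- a real matrix $C$, with one row per state, which defines the output $Z=C^\intercal Y$.

A transition is *sensitive* if $\beta_{ij}\ne0$, and *hidden* if it does not change the output. In the linear noise approximation [1], the fluctuation $Y$ of the state occupancies obeys
$$
dY=AY\,dt+\epsilon\, b\,dW_x+\epsilon\,\mathcal B\,d\mathbf W .
$$
Here $A$ is the rate matrix, $W_x$ is the input, and $\mathbf W$ is independent intrinsic noise. With the input amplitude absorbed into $\beta$, and $\zeta_{ij}=\mathbf e_j-\mathbf e_i$,
$$
b=\sum_{i\ne j}\overline Y_i\beta_{ij}\zeta_{ij},\qquad
D:=\mathcal B\mathcal B^\intercal=\sum_{i\ne j}\overline Y_i\alpha_{ij}\zeta_{ij}\zeta_{ij}^\intercal .
$$
We assume that $b\ne0$ and that the output is not constant.

Let $\mathcal H$ be the space of complex functions of the state with stationary mean zero. The matrix $K=-A^\intercal$ acts on it by $(Kf)_i=\sum_j\alpha_{ij}(f_i-f_j)$. Put
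$$
\langle f,g\rangle=2\sum_i\overline Y_i\bar f_ig_i,\qquad \|f\|_D^2=f^*Df .
$$
Stationarity gives $D=\Pi K+K^\intercal\Pi$, where $\Pi=\operatorname{diag}\overline Y$. Hence $\|f\|_D^2=\operatorname{Re}\langle f,Kf\rangle$, and $\|\cdot\|_D$ is a norm on $\mathcal H$.

We may take the columns of $C$ to be linearly independent elements of $\mathcal H$. Let $\mathcal C$ be their complex span. For $c\in\mathcal H$, write $u_c(s)=(s+K)^{-1}c$.

### B. Spectral efficiency and tuning

With $U(s)=(s+K)^{-1}C$, the gain and noise spectrum of the output are
$$
r(\omega)=U(i\omega)^\intercal b,\qquad N(\omega)=U(i\omega)^\intercal D\,U(-i\omega).
$$
By the matrix determinant lemma, the two spectral efficiencies of [1], in nats, are
$$
\mathrm{SE}^{\rm FULL}=\tfrac12\log(1+P),\qquad
\mathrm{SE}^{\rm PART}(\omega)=\tfrac12\log\big(1+P\eta(\omega)\big),
$$
where $P=b^\intercal D^+b=\max_f|b^\intercal f|^2/\|f\|_D^2$ and, for real $\omega$,
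$$
\eta(\omega)=\frac{r(-\omega)^\intercal N(\omega)^{-1}r(\omega)}{P}
=\max_{0\ne c\in\mathcal C}\frac{|b^\intercal u_c(i\omega)|^2}{P\,\|u_c(i\omega)\|_D^2}. \tag{1}
$$
Thus $\eta$ is even, takes values in $[0,1]$, and is unchanged when $b$ is rescaled. We write $\eta_*=\sup_{\omega>0}\eta(\omega)$.

For example, take the three-state chain of [1] with unit rates and state 3 observed. If only $1\to2$ is sensitive, then $\eta=1/(5+\omega^2)$. If only $2\to3$ is sensitive, then $\eta=(4+\omega^2)/(5+\omega^2)$. If the two are equally sensitive, then $\eta=(9+\omega^2)/(10+2\omega^2)$. All three curves are monotone for $\omega>0$.

**Definition.** Let $Q>0$ and $\rho>1$. A band $[\omega_-,\omega_+]\subset(0,\infty)$ has *quality factor* $Q$ if $\log(\omega_+/\omega_-)=1/Q$. A receptor is *$(Q,\rho)$-tuned* if $\eta_*>0$ and $\eta\le\eta_*/\rho$ at all positive frequencies outside some such band.

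For narrow bands, $Q$ is asymptotically the centre frequency divided by the bandwidth. We put
$$
a_\rho=\operatorname{arcosh}\sqrt\rho=\log\big(\sqrt\rho+\sqrt{\rho-1}\big).
$$

### C. Thermodynamic driving

The *affinity* of a cycle is the absolute value of the log ratio of the products of its forward and backward rates $\alpha_{ij}$. For $F\in[0,\infty]$ and an integer $\ell\ge3$, let $\mathcal R(F,\ell)$ be the class of receptors in which every simple cycle of the undirected transition graph has at most $\ell$ states and affinity at most $F$. One-way transitions are allowed only when $F=\infty$, in which case affinities are unrestricted. Define $\gamma\in(0,\pi/2]$ by
$$
\cot\gamma=\tanh(F/2\ell)\cot(\pi/\ell).
$$
Detailed balance corresponds to $F=0$ and $\gamma=\pi/2$.

Ohga, Ito and Kolchinsky [8, Eqs. (3), (6)] proved that, for real $f,g$,
$$
|\langle f,Kg\rangle-\langle g,Kf\rangle|\le 2\|f\|_D\|g\|_D\,\max\big[\tanh(F'/2\ell')\cot(\pi/\ell')\big].
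$$
The maximum is over simple cycles, of affinity $F'$ and length $\ell'$. One-way transitions are covered by letting small reverse rates tend to zero. The bracket increases with both $F'$ and $\ell'$. Splitting a complex function into real and imaginary parts, we get on $\mathcal R(F,\ell)$
$$
|\operatorname{Im}\langle f,Kf\rangle|\le\cot\gamma\,\|f\|_D^2 . \tag{2}
$$
So in a $D$-orthonormal basis, the form $\langle f,Kg\rangle$ is the identity plus a skew-Hermitian matrix of norm at most $\cot\gamma$. With $\sigma=\sin\gamma$, this gives
$$
|\langle f,Kg\rangle|\le\sigma^{-1}\|f\|_D\|g\|_D . \tag{3}
$$

### D. Complex frequencies

The first expression in (1) is rational in $\omega$. We now show that if it is small at real frequencies, then it is also small in the sector $|\arg\omega|<\gamma$. In this subsection the receptor lies in $\mathcal R(F,\ell)$, we scale $b$ so that $P=1$, and we put $\varepsilon=\sqrt{\eta_*}$.

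**Lemma 1.** Let $c\in\mathcal H$.

(a) If $\omega=|\omega|e^{iy}\neq0$ with $|y|<\gamma$, and $s=\pm i\omega$, then $s+K$ is invertible on $\mathcal H$ and
$$
\operatorname{Re}\big(e^{iy}\langle c,u_c(s)\rangle\big)\ge(1-|y|/\gamma)\|u_c(s)\|_D^2,
$$
with equality when $y=0$.

(b) If $s$ is imaginary and $s_1+K$ is invertible on $\mathcal H$, then
$$
|s|\,\|u_c(s)\|_D\le\big(|s_1|+|s-s_1|/\sigma\big)\|u_c(s_1)\|_D .
$$

*Proof.* (a) The number $e^{iy}\bar s$ is imaginary. So (2) gives, for every $u\in\mathcal H$,
$$
\operatorname{Re}\big(e^{iy}\langle(s+K)u,u\rangle\big)\ge(\cos y-|\sin y|\cot\gamma)\|u\|_D^2=\frac{\sin(\gamma-|y|)}{\sin\gamma}\|u\|_D^2 .
$$
This proves invertibility. The stated inequality follows from concavity of the sine.

(b) Let $w=K(s+K)^{-1}u_c(s_1)$. Then
$$
\|w\|_D^2=\operatorname{Re}\langle w,(s+K)w\rangle=\operatorname{Re}\langle w,Ku_c(s_1)\rangle,
$$
so $\|w\|_D\le\|u_c(s_1)\|_D/\sigma$ by (3). Now use the identity $s\,u_c(s)=s_1u_c(s_1)+(s-s_1)w$. ∎

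When $\arg\omega>0$, the point $-i\omega$ lies in the right half-plane and $i\omega$ lies in the left. We treat them separately.

**Lemma 2.** If $c\in\mathcal C$ and $0<\arg\omega<\gamma$, then $|b^\intercal u_c(-i\omega)|\le4\varepsilon\|u_c(-i\omega)\|_D$.

*Proof.* Put $s_1=-i\omega$, so that $0<\operatorname{Re}s_1\le\sigma|s_1|$. The function
$$
g(s)=\frac{s\,b^\intercal u_c(s)}{s+\bar s_1}
$$
is analytic in the closed right half-plane and vanishes at infinity. For imaginary $s$ we have $|s+\bar s_1|=|s-s_1|\ge\operatorname{Re}s_1$. There, (1) and Lemma 1(b) give
$$
|g(s)|\le\varepsilon\Big(\frac{|s_1|}{\operatorname{Re}s_1}+\frac1\sigma\Big)\|u_c(s_1)\|_D\le\frac{2\varepsilon|s_1|}{\operatorname{Re}s_1}\|u_c(s_1)\|_D .
$$
By the maximum principle, the same bound holds for $g(s_1)=s_1b^\intercal u_c(s_1)/(2\operatorname{Re}s_1)$. ∎

**Lemma 3.** If $c\in\mathcal C$ and $\arg\omega=\gamma/2$, then $|b^\intercal u_c(i\omega)|\le300\sqrt\varepsilon\,\|u_c(i\omega)\|_D$.

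*Proof.* By changing the unit of time, it suffices to treat $\omega_1=e^{i\gamma/2}$. Scale $c$ so that $\|u_c(i)\|_D=1$. Put $c_1=c$, and define $c_2\in\mathcal H$ by $\langle c_2,f\rangle=b^\intercal f$. On the sector $|\arg\omega|<\gamma$, consider the $2\times2$ matrix
$$
M_{jk}(\omega)=\omega\langle c_j,u_{c_k}(i\omega)\rangle-i\theta_j\delta_{jk},
$$
where the real constants $\theta_j$ make the diagonal of $M(1)$ real.

Lemma 1(a) gives $M+M^*\succeq0$. Hence the eigenvalues of $M$ have nonnegative real part, and $\Delta=\det(I+M)$ satisfies $|\Delta|\ge1$. Also, $(I-M)(I+M)^{-1}$ is a contraction whose lower left entry is $-2M_{21}/\Delta$. Therefore $|M_{21}/\Delta|\le1/2$.

Next we bound $\Delta$. At $\omega=1$ we have $M_{11}=1$ and $|M_{21}|\le1$. Moreover,
$$
M_{22}=\|u_{c_2}(i)\|_D^2=\operatorname{Re}b^\intercal u_{c_2}(i)\le\|u_{c_2}(i)\|_D,
$$
so $0\le M_{22}\le1$. Positivity of $M+M^*$ then gives $|M_{12}+\overline{M_{21}}|\le2$, so $|M_{12}|\le3$ and $|\Delta(1)|\le7$.

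The function $\log|\Delta|$ is nonnegative and harmonic. The map $\omega\mapsto\omega^{\pi/(2\gamma)}$ takes the sector to the right half-plane, fixes $1$, and sends $\omega_1$ to $e^{i\pi/4}$. Harnack's inequality gives $|\Delta(\omega_1)|\le7^{1+\sqrt2}<110$.

Finally, put $q(\omega)=1-i(\omega-1)/\sigma$, which has $|q|\ge1$ when $\operatorname{Im}\omega\ge0$. For $\omega>0$, (1) and Lemma 1(b) give
$$
|M_{21}(\omega)|\le\varepsilon(1+|\omega-1|/\sigma)\le\sqrt2\,\varepsilon\,|q(\omega)| .
$$
Thus $M_{21}/(q\Delta)$ is bounded by $\sqrt2\varepsilon$ on the positive axis and by $1/2$ on $0\le\arg\omega<\gamma$. The three-lines theorem, in the variable $\log\omega$, bounds it by $2^{-1/4}\sqrt\varepsilon$ at $\omega_1$.

Since $|\omega_1-1|/\sigma\le\pi/4$, we have $|q(\omega_1)|\le1+\pi/4$. Lemma 1(b) also gives $1\le(1+\pi/4)\|u_c(i\omega_1)\|_D$. The claim follows because $110\cdot2^{-1/4}(1+\pi/4)^2<300$. ∎

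**Lemma 4.** The function $\eta$ is analytic for $|\arg\omega|<\gamma$, and
$$
|\eta(\omega)|\le\frac{4\,\eta_*^{1/2}}{1-|\arg\omega|/\gamma}. \tag{4}
$$
On the rays $|\arg\omega|=\gamma/2$,
$$
|\eta(\omega)|\le2400\,\eta_*^{3/4}. \tag{5}
$$

*Proof.* Let $y=\arg\omega$. By conjugation we may assume $y>0$. For a vector $z\ne0$, put $c=C\bar z$, $u_+=u_c(i\omega)$ and $u_-=u_{\bar c}(-i\omega)$. Since $D=\Pi(K-i\omega)+(K+i\omega)^\intercal\Pi$,
$$
z^*N(\omega)z=u_+^\intercal Du_-=\tfrac12\langle c,u_+\rangle+\tfrac12\langle\bar c,u_-\rangle .
$$
Lemma 1(a) and the arithmetic–geometric mean inequality give
$$
|z^*Nz|\ge(1-y/\gamma)\|u_+\|_D\|u_-\|_D>0 .
$$
So $N$ is invertible and $\eta$ is analytic.

If $r(\omega)=0$ the bounds are trivial. Otherwise take $z=N^{-1}r(\omega)$. Then $\eta=b^\intercal u_-$ and $z^*Nz=b^\intercal u_+$, and hence
$$
(1-y/\gamma)\,|\eta(\omega)|\le\frac{|b^\intercal u_+|}{\|u_+\|_D}\cdot\frac{|b^\intercal u_-|}{\|u_-\|_D}.
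$$
The second factor is at most $4\varepsilon$ by Lemma 2. The first is at most $1$, and is at most $300\sqrt\varepsilon$ when $y=\gamma/2$ by Lemma 3. ∎

## III. Results

### A. The cost of tuning

**Theorem 1.** Every $(Q,\rho)$-tuned receptor in $\mathcal R(F,\ell)$ satisfies
$$
\eta_*\le\min\Big\{10^{16}\rho^4,\ \big[52\rho\,(1+4a_\rho\gamma Q)\big]^2\Big\}\;e^{-8a_\rho\gamma Q}.
$$

The bound holds for any number of states, any set of sensitive transitions and any output matrix. The first prefactor gives the exact order in $Q$, while the second is more useful for moderate $Q$. For example, under detailed balance with $\rho=2$, it gives $\eta_*<4\times10^{-4}$ at $Q=2$ and $\eta_*<2\times10^{-8}$ at $Q=3$.

*Proof.* Let $\omega_0$ be the geometric centre of the band, and let $d=1/(2Q)$. On the strip $|\operatorname{Im}z|<\gamma$ define
$$
f(z)=\frac{2\rho\,\eta(\omega_0e^z)}{\eta_*}-1,\qquad v=\log\big|f+\sqrt{f^2-1}\big|,
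$$
choosing the root so that $v\ge0$. This is the Green function of the complement of $[-1,1]$ composed with $f$, so it is continuous and subharmonic [14]. It satisfies $v\le\log(2|f|+1)$. By tuning, it vanishes on the real rays $|z|\ge d$.

Fix $0<h<\gamma$. By (4), $v$ is bounded on $|\operatorname{Im}z|\le h$. Let $v_h$ be its supremum on the two boundary lines.

The function $H(z)=\operatorname{Re}\sqrt{d^2-z^2}$ is harmonic off the two rays. It satisfies $H\ge|\operatorname{Im}z|$, because
$$
2H^2=|d^2-z^2|+\operatorname{Re}(d^2-z^2)\ge|z|^2-\operatorname{Re}z^2 .
$$
On the strip with the rays removed, $v-(v_h/h)H$ is therefore subharmonic, bounded above, and nonpositive at every finite boundary point. The extended maximum principle [14] gives
$$
v\le(v_h/h)\,H . \tag{6}
$$
The peak of $\eta$ lies in the band. There $f=2\rho-1=\cosh2a_\rho$, so $v=2a_\rho$, while $H\le d$. Writing $x=4a_\rho\gamma Q$, we conclude that $xh/\gamma\le v_h$.

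With $h=\gamma/2$, (5) gives $v_h\le\log(10^4\rho\,\eta_*^{-1/4})$. Hence $\eta_*\le10^{16}\rho^4e^{-2x}$.

With $h=\gamma x/(1+x)$, (4) gives $v_h\le\log\big(19\rho(1+x)\eta_*^{-1/2}\big)$. Since $xh/\gamma\ge x-1$ and $19e<52$, the second bound follows. ∎

### B. Receptors that attain the bound

**Theorem 2.** Fix $F\in[0,\infty]$, $\ell\ge3$ and $\rho>1$. There is $c_0>0$ such that, for every $Q>0$, some $(Q,\rho)$-tuned receptor in $\mathcal R(F,\ell)$ has
$$
\eta_*\ge c_0\,e^{-8a_\rho\gamma Q}.
$$
Each of its states is open or closed, its output is the open fraction, and all of its sensitive transitions are hidden. If $F<\infty$, all $\beta_{ij}$ are nonnegative. If $F=0$, it is a tree with a single sensitive transition.

We first choose a target response and then build receptors that approximate it. Implied constants below depend only on $F,\ell,\rho$.

For $0\le a\le a_\rho+1$, the continuous Dolph–Chebyshev pattern [12], [13] is
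$$
\Psi(x)=\cos\sqrt{x^2-a^2}=\cos x+\int_{-1}^1\psi(\xi)e^{-i\xi x}d\xi,\qquad
\psi(\xi)=\sum_{n\ge1}\frac{(a/2)^{2n}(1-\xi^2)^{n-1}}{n!\,(n-1)!}.
$$
The identity follows by expanding in $a^2$ and integrating by parts. On the real line, $|\Psi|\le\Psi(0)=\cosh a$, and $|\Psi(x)|\le1$ for $|x|\ge a$.

For $k\ge1$, let $\nu$ be the measure on $[0,2k]$ with density $k^{-1}\psi(\kappa/k-1)$, an atom of mass $1/4$ at $0$, and an atom of mass $1/2$ at $2k$. For real $t_0$, define
$$
T(\tau)=2e^{-\tau^2}\int e^{-\pi\kappa/2}\cos\big(\kappa(\tau-t_0)\big)\,d\nu(\kappa).
$$
This function is entire and real on the real line, and
$$
|T(t+iy)|\lesssim e^{-t^2}e^{2k\max(|y|-\pi/2,\,0)}\qquad(|y|\le\pi). \tag{7}
$$
At $\tau=t+i\pi/2$,
$$
2e^{-\pi\kappa/2}\cos\big(\kappa(\tau-t_0)\big)=e^{-i\kappa(t-t_0)}+e^{-\pi\kappa}e^{i\kappa(t-t_0)} .
$$
With $x=k(t-t_0)$, the first term integrates to $e^{-ix}\Psi(x)-1/4$ and the second to $1/4+O(1/k)$. Hence, uniformly in $t$,
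$$
|T(t+i\pi/2)|=e^{\pi^2/4-t^2}\big(|\Psi(k(t-t_0))|+O(1/k)\big). \tag{8}
$$

**Lemma 5.** There is a continuous function $W$, with $0<W(t)\lesssim1+t^2$ and independent of $a,k,t_0$, such that the following holds for all large $k$. Some sequence of receptors in $\mathcal R(F,\ell)$, with the structure described in Theorem 2, has curves $\eta$ converging uniformly to a function $\eta_\infty$. This limit satisfies, uniformly in $t$,
$$
\eta_\infty(e^t)=\Lambda\,W(t)\,|T(t+i\pi/2)|^2\big(1+O(1/k)\big),
$$
for a number $\Lambda\gtrsim e^{-4\gamma k}$.

*Proof for $F=0$.* Put
$$
p(x)=e^{-x^2},\qquad m(x)=\frac\theta\pi\operatorname{Im}T(x-i\pi).
$$
By (7) we can choose $\theta\asymp e^{-\pi k}$ so that $|m|\le p/2$. For $|j|\le n^2$, put $\lambda_j=e^{j/n}$, $p_j=p(j/n)/n$ and $m_j=m(j/n)/n$.

Take two closed hub states, $+$ and $-$, joined at unit rates. Only the transition $-\to+$ is sensitive. For each $j$, attach to the hub $\pm$ an open leaf of weight $(p_j\pm m_j)/2$ and a closed leaf of weight $(p_j\mp m_j)/2$. A leaf of weight $w$ is entered at rate $w\lambda_j$ and left at rate $\lambda_j$. The stationary probabilities are then proportional to the weights, with weight 1 for each hub.

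Let $s=i\omega$ with $\omega>0$, and solve $(s+K)u=c$, where $c$ is the indicator of the open states. Centring $c$ would only add a constant to $u$. Define
$$
\tilde p(s)=\sum_j\frac{p_j\lambda_j}{s+\lambda_j},\qquad \tilde m(s)=\sum_j\frac{m_j\lambda_j}{s+\lambda_j},\qquad R=u_+-u_- .
$$
The leaf equations read $u_{\rm leaf}-u_\pm=(c_{\rm leaf}-su_\pm)/(s+\lambda_j)$. The hub equations then become $s(1+\tilde p)u_\pm\pm R=(\tilde p\pm\tilde m)/2$. Thus
$$
R=\frac{\tilde m}{2+s(1+\tilde p)},\qquad su_\pm=\mu\pm\frac{sR}2,\qquad \mu=\frac{\tilde p}{2(1+\tilde p)} .
$$
By (1), $\eta=|R|^2/(|R|^2+S)$, where
$$
S=\sum_j\frac{\lambda_j}{\lambda_j^2+\omega^2}\sum_\pm\Big[\frac{p_j\pm m_j}2|1-su_\pm|^2+\frac{p_j\mp m_j}2|su_\pm|^2\Big].
$$
Both $\tilde p$ and $s\tilde p$ have nonnegative real part. Hence $|2+s(1+\tilde p)|\ge|2+s|$, $|sR|\le|\tilde m|$ and $|\mu|\le1/2$.

Now let $n\to\infty$. The kernels $e^x/(s+e^x)$ and $(1+\omega^2)e^x/(e^{2x}+\omega^2)$, and their $x$-derivatives, are $O(e^{|x|})$ uniformly in $\omega$. So the Riemann sums converge uniformly, and so do $(1+\omega^2)|R|^2$ and $(1+\omega^2)S$. The latter is bounded below, because $|m_j|\le p_j/2$ and $|1-z|^2+|z|^2\ge1/2$ for every $z$. Therefore $\eta$ converges uniformly.

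In the limit, Cauchy's formula on the plane slit along the negative axis gives $\tilde m(s)=\theta\,T(\log s)$. This is $O(\theta)$ for imaginary $s$, by (7). It follows that $su_\pm=\mu+O(\theta)$, and so $S=S_0(1+O(\theta))$ with
$$
S_0=\big(|1-\mu|^2+|\mu|^2\big)\int\frac{p(x)e^x}{e^{2x}+\omega^2}\,dx\asymp\frac1{1+\omega^2}.
$$
Also $|R|^2=O(\theta^2S_0)$. The lemma holds with $\Lambda=\theta^2\asymp e^{-2\pi k}=e^{-4\gamma k}$ and $W=S_0^{-1}|2+s(1+\tilde p)|^{-2}$. This $W$ is bounded and depends only on $p$. ∎

*Proof for $F>0$.* We use many copies of one driven ring, running at different speeds.

*1) One ring.* Take states $0,\dots,\ell-1$ in a ring, with forward rate $1$ and backward rate $e^{-F/\ell}$. Only state $0$ is open. Let the input vector be $(b_0)_j=\sin(2\pi j/\ell)$. It vanishes at the open state and sums to zero. So any real multiple of it can be produced by sensitivities on the path of closed states. If $F<\infty$, both directions are available and the sensitivities can be taken nonnegative.

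The vector $b_0$ pairs only with the two Fourier modes $e^{\pm2\pi ij/\ell}$. Their eigenvalues under $K$ are
$$
(1+e^{-F/\ell})\big(1-\cos\tfrac{2\pi}\ell\big)\mp i(1-e^{-F/\ell})\sin\tfrac{2\pi}\ell ,
$$
with arguments $\mp\phi$, where $\phi=\pi/2-\gamma>0$. Let $u^0(s)$ be $u_c(s)$ for the centred open indicator. After rescaling time and $b_0$, Fourier expansion gives
$$
b_0^\intercal u^0(s)=\frac1{s^2+2s\cos\phi+1}.
$$
Let $P_0$ and $D_0$ be the values of $P$ and $D$ for this ring. Define
$$
G(\tau)=e^{\tau/2}b_0^\intercal u^0(e^\tau),\qquad V(t)=P_0\,e^t\|u^0(ie^t)\|_{D_0}^2 .
$$
Then $V(t)\asymp e^{-|t|}$ and $|G(t+i\pi/2)|^2\le V(t)$. On $|\operatorname{Im}\tau|\le\pi/2$, the function $G$ is analytic and $O(e^{-|\operatorname{Re}\tau|/2})$.

*2) Finitely many rings.* Give copy $j$ speed $e^{x_j}$, stationary mass proportional to $p_j>0$, and input vector $m_je^{x_j/2}b_0$. On that copy, $u(s)=e^{-x_j}u^0(se^{-x_j})$ and $D$ is proportional to $p_je^{x_j}D_0$. For the disjoint union, the ratio in (1) is therefore
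$$
\frac{\big|\sum_jm_jG(t+i\pi/2-x_j)\big|^2}{\big(\sum_jp_jV(t-x_j)\big)\big(\sum_jm_j^2/p_j\big)},\qquad\omega=e^t. \tag{9}
$$

To make the chain irreducible, join the open states of consecutive copies by insensitive transitions carrying flux $\delta$ in each direction. This preserves the stationary distribution and creates no cycle. It replaces $\Pi K$ by $\Pi K+\delta L$ and $D$ by $D_\delta=D+2\delta L$, where $L$ is the graph Laplacian of the links. It leaves $P$ unchanged: adding a constant to $f$ on each copy alters neither $b^\intercal f$ nor $f^*Df$, and can make $f^*Lf=0$.

Let $w$ be the resulting change in $u(i\omega)$. Subtracting the two resolvent equations gives
$$
\|w\|_{D_\delta}^2=-2\delta\operatorname{Re}(w^*Lu)\le\|w\|_{D_\delta}(2\delta\,u^*Lu)^{1/2}.
$$
Since $u$ has mean zero on every copy, $u^*Lu/\|u\|_D^2$ is bounded independently of $\omega$. So $\|w\|_{D_\delta}/\|u\|_D\to0$ and $\|u\|_{D_\delta}/\|u\|_D\to1$ uniformly as $\delta\to0$. Also $|b^\intercal w|\le\sqrt P\|w\|_{D_\delta}$. Hence (9) is a uniform limit of curves of admissible receptors.

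*3) A continuum of speeds.* Let $p(x)=1/(1+x^2)$, and let $m\ne0$ be real with $\int m^2/p<\infty$. We claim that
$$
\frac{|(m*G)(t+i\pi/2)|^2}{(p*V)(t)\int m^2/p} \tag{10}
$$
is a uniform limit of functions of the form (9).

By Cauchy–Schwarz, the numerator of (10) is at most the denominator. Applying this to differences shows that the square root of (10) depends continuously on $m\in L^2(dx/p)$, uniformly in $t$. We may thus assume that $m$ is continuous with compact support.

Take $x_j=j/n$, $p_j=p(x_j)/n$ and $m_j=m(x_j)/n$ for $|j|\le n^2$. Then (9) converges to (10) locally uniformly in $t$.

For the tails, let $1\le t_1\le\min(n,|t|)$. The numerator of (9) is at most a multiple of $e^{-|t|}$. The terms with $t_1-1\le|x_j|\le t_1$ show that
$$
\sum_jp_jV(t-x_j)\gtrsim \frac{e^{t_1-|t|}}{1+t_1^2}.
$$
So for large $n$, (9) is at most a multiple of $(1+t_1^2)e^{-t_1}$ on $|t|\ge t_1$. The multiple depends on $m$ but not on $n$ or $t_1$. The same bound passes to (10), which proves the claim.

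*4) Choosing the sensitivities.* We solve $m*G=T$ by Fourier transform in log frequency, a standard device for relaxation spectra [15]. Partial fractions and the formula $\int_0^\infty s^{z-1}(s+\lambda)^{-1}ds=\pi\lambda^{z-1}/\sin\pi z$ give
$$
\widehat G(\xi)=\int G(x)e^{-i\xi x}dx=\frac{\pi\sin\big(\phi(\frac12+i\xi)\big)}{\sin\phi\,\cosh\pi\xi}.
$$
We have $|\sin(\phi(\frac12+i\xi))|^2=\sin^2(\phi/2)+\sinh^2\phi\xi$. So $1/\widehat G$ and its derivative are $O(e^{y|\xi|})$, where $y=\pi-\phi=\pi/2+\gamma$.

Define the real function $m$ by $\widehat m=\widehat T/\widehat G$. Plancherel's theorem, a contour shift and (7) give
$$
\int\frac{m^2}p\lesssim\int\big(|\widehat T|^2+|\widehat T'|^2\big)e^{2y|\xi|}d\xi
\lesssim\sum_\pm\int(1+t^2)|T(t\pm iy)|^2dt\lesssim e^{4\gamma k}.
$$
The identity $m*G=T$ extends analytically to $\operatorname{Im}\tau=\pi/2$. So (10) proves the lemma, with $\Lambda=(\int m^2/p)^{-1}$ and $W=1/(p*V)\asymp1+t^2$. ∎

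*Proof of Theorem 2.* The function $E(t)=W(t)e^{\pi^2/2-2t^2}$ is positive, continuous and vanishes at infinity. Choose $t_0$ to maximize it. By (8) and Lemma 5,
$$
\sqrt{\eta_\infty(e^t)}=\sqrt{\Lambda E(t)}\,\big(|\Psi(k(t-t_0))|+O(1/k)\big). \tag{11}
$$
Take $a\in[a_\rho,a_\rho+1]$ and $k=2aQ$. For large $Q$ the error term is at most $B_1/Q$, with $B_1$ independent of $a$ and $Q$.

In units of $\sqrt{\Lambda E(t_0)}$, the value of (11) at $t_0$ is at least $\cosh a-B_1/Q$. For $|t-t_0|\ge1/(2Q)$ it is at most $1+B_1/Q$. Set $a=a_\rho+B_2/Q$, where $B_2\sqrt{\rho-1}>B_1(1+\sqrt\rho)$. Convexity of $\cosh$ gives
$$
\cosh a-B_1/Q>\sqrt\rho\,(1+B_1/Q).
$$
The inequality is strict, so receptors far enough along the sequence of Lemma 5 are $(Q,\rho)$-tuned. They satisfy
$$
\eta_*\gtrsim e^{-4\gamma k}=e^{-8\gamma B_2}e^{-8a_\rho\gamma Q}.
$$
This proves the theorem for large $Q$. A receptor tuned at one value of $Q$ is tuned at every smaller value, so decreasing $c_0$ covers the rest. ∎

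### C. Spectral efficiency and steepness

Together, the theorems determine how much information a receptor must take in to deliver a prescribed amount selectively.

**Corollary 3.** Fix $F$, $\ell$ and $0<I_0<I_1$, and put $\rho=(e^{2I_1}-1)/(e^{2I_0}-1)$. Consider receptors in $\mathcal R(F,\ell)$ for which $\mathrm{SE}^{\rm PART}$ reaches $I_1$ in a band of quality factor $Q$ and is at most $I_0$ at all other positive frequencies. Among these,
$$
\inf\mathrm{SE}^{\rm FULL}=4a_\rho\gamma Q+O(1)\qquad(Q\to\infty).
$$

*Proof.* Such a receptor is $(Q,\rho)$-tuned and has $P\ge(e^{2I_1}-1)/\eta_*$, so Theorem 1 gives the lower bound. For the upper bound, rescale the sensitivities in Theorem 2 so that $P\eta_*=e^{2I_1}-1$. ∎

For $\rho=2$, the asymptotic costs per unit of $Q$ are as follows.

| Class | $\gamma$ | Loss of peak SNR | Increase in $\mathrm{SE}^{\rm FULL}$ |
|---|---|---|---|
| Detailed balance | $\pi/2$ | 48.1 dB | 7.99 bits |
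| $F=\infty$, $\ell=3$ | $\pi/3$ | 32.1 dB | 5.33 bits |
| $F=20$, limit of large $\ell$ | $\arctan(\pi/10)$ | 9.3 dB | 1.55 bits |

The last row corresponds to roughly one ATP molecule per cycle.

The same method limits the steepness of any curve $\eta$, including low-pass edges and notches. The result has the form of the Bernstein-type inequality of Duffin and Schaeffer [16].

**Theorem 4.** Every receptor in $\mathcal R(F,\ell)$ with $\eta_*>0$ satisfies, for all $\omega>0$,
$$
|\omega\,\eta'(\omega)|\le\frac1{2\gamma}\log\Big(\frac{10^{16}}{\eta_*}\Big)\sqrt{\eta(\omega)\big(\eta_*-\eta(\omega)\big)} .
$$
In each class the coefficient $1/(2\gamma)$ cannot be lowered, even if $10^{16}$ is replaced by a larger constant.

*Proof.* Repeat the derivation of (6) with $\rho=1$, $d=0$ and $h=\gamma/2$. It gives
$$
v(t+iy)\le\frac{|y|}{2\gamma}\log\frac{10^{16}}{\eta_*}.
$$
Where $|f(t)|<1$, we have $v(t+iy)=|y|\,|f'(t)|/\sqrt{1-f(t)^2}+o(y)$, and the inequality follows. Where $|f(t)|=1$, $\eta$ has an extremum and both sides vanish.

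For sharpness, take $a=0$ in (11) and let $k\to\infty$. We obtain receptors for which $\arccos\sqrt{\eta/\eta_*}$ changes by $\pi/2-o(1)$ between $t_0$ and $t_0+\pi/(2k)$. The factor multiplying the square root must then be at least $2k(1-o(1))$. For the same receptors, $\log(1/\eta_*)\le4\gamma k+O(1)$. ∎

## IV. Discussion

Sharp tuning of information does not require oscillation. The trees in Theorem 2 obey detailed balance, so they have real relaxation rates and a monotone noise spectrum. Their selectivity comes from cancellation among the responses of different conformations. The noise does not cancel with the signal, and the result is an exponential loss of SNR.

Driving reduces the exponent in proportion to $\gamma$, but no fixed finite affinity removes it. Indeed, $F\ge2\pi\cot\gamma$ and $\ell\ge\pi/\gamma$. By Theorem 1, keeping $\eta_*$ bounded below at fixed $\rho$ requires both the largest affinity and the longest cycle to grow at least linearly in $Q$. The theorem also makes no assumption about the output matrix, so measuring more linear functions of the state cannot improve the exponent.

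Our treatment has several limitations. It concerns the linear noise approximation, with outputs that are functions of the state occupancies rather than counts of transitions. The constant $10^{16}$ is not optimized, and we have not tracked how $c_0$ depends on $F$, $\ell$ and $\rho$. The receptors in Theorem 2 are finely adjusted, and we give no bound on their number of states. It remains to find the trade-off at a fixed number of states, and to decide whether a single sensitive transition also suffices when $F>0$.

## References

[1] G. R. Hessler, A. W. Eckford, and P. J. Thomas, "Linear noise approximation of intensity-driven signal transduction channels," arXiv:1908.10897, 2019.

[2] A. W. Eckford and P. J. Thomas, "The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors," arXiv:1804.04533, 2018.

[3] F. Tostevin and P. R. ten Wolde, "Mutual information between input and output trajectories of biochemical networks," *Phys. Rev. Lett.*, vol. 102, 218101, 2009.

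[4] A. Dechant, "Finite-frequency fluctuation-response inequality," *Phys. Rev. Lett.*, vol. 136, 207101, 2026.

[5] J. Zheng and Z. Lu, "Spectral duality and thermodynamic bounds on finite-frequency fluctuation responses," arXiv:2602.18631, 2026.

[6] E. Kwon, H.-M. Chun, H. Park, and J. S. Lee, "Nonequilibrium fluctuation-response theory in the frequency domain," arXiv:2605.05038, 2026.

[7] A. C. Barato and U. Seifert, "Coherence of biochemical oscillations is bounded by driving force and network topology," *Phys. Rev. E*, vol. 95, 062409, 2017.

[8] N. Ohga, S. Ito, and A. Kolchinsky, "Thermodynamic bound on the asymmetry of cross-correlations," *Phys. Rev. Lett.*, vol. 131, 077101, 2023.

[9] M. Baumann and C. Linnhoff-Popien, "Can one hear the size of a clock?," arXiv:2611.10252, 2026.

[10] C. Jia, "Fundamental bounds on the oscillation efficiency of Markov networks," arXiv:2610.23310, 2026.

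[11] E. A. Guillemin, "Synthesis of RC-networks," *Journal of Mathematics and Physics*, vol. 28, pp. 22–42, 1949.

[12] C. L. Dolph, "A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level," *Proc. IRE*, vol. 34, pp. 335–348, 1946.

[13] G. J. van der Maas, "A simplified calculation for Dolph–Tchebycheff arrays," *J. Appl. Phys.*, vol. 25, pp. 121–124, 1954.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] J. G. McWhirter and E. R. Pike, "On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind," *J. Phys. A*, vol. 11, pp. 1729–1745, 1978.

[16] R. J. Duffin and A. C. Schaeffer, "Some inequalities concerning functions of exponential type," *Bull. Amer. Math. Soc.*, vol. 43, pp. 554–556, 1937.
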